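# The price of small coalitions in competitive mobility-on-demand systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies vehicle sharing companies that divide the demand at $n$ stations and may trade customers in groups of at most $k$. The model is the game of Zhu and Frazzoli, under a condition that keeps companies off their delivery limits. We determine how much profit such trading can leave unrealized. On a network of diameter $D$, the loss per company and station is $O(D^2\ln n/k^3)$, whereas general convexity gives only $O(1/k)$. For $k\ge D\ln n$ this bound is attained in large markets, logarithm included. The group size that guarantees zero loss is exactly the length of the longest cycle of the network. We also give a real-time algorithm that needs no central operator. The main tool is a sharp quantitative Helly theorem for difference constraints.

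## I. Introduction

A mobility-on-demand (MoD) company spends part of its revenue on moving empty vehicles, and how much it spends depends on which customers it serves. Zhu and Frazzoli [17] model several such companies that jointly meet the demand at every station while each balances its own fleet. Their algorithm relies on an operator who maintains a common multiplier for the demand constraint.

The equilibrium concept alone does not provide this coordination. The demand constraint is an equality, so no company can change its deliveries unilaterally. Hence every division of the market, however wasteful, gives a Nash equilibrium. Two or more companies can, however, trade customers. We ask how well trades among at most $k$ companies can replace the operator.

*Literature review.* Séjourné, Samaranayake and Banerjee [15] quantify the rebalancing cost of an exogenous random division of demand. Guo et al. [7] propose bilateral and brokered trading between platforms and evaluate them by simulation. Kulkarni [12] shows that equilibria of games with a shared constraint can be arbitrarily inefficient. Equilibria that resist coalitions of size $k$ are studied in [2], [5] for games with finitely many actions.

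The closest economic notion is $t$-wise optimality; see Goldman and Starr [6]. In exchange economies, groups with about as many members as there are goods suffice for efficiency [14]. In the present game, Helly's theorem gives the size $n+1$.

For smaller groups, the natural tool is the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1]. If every $k$ members of a finite family of convex sets meet inside the Euclidean unit ball, then some point is within $k^{-1/2}$ of all of them. This rate is optimal for general convex sets, and it leads here to a loss of order $1/k$. Ivanov [8] develops versions for other norms. The sets that arise from vehicle balance are alcoved polyhedra [13], and we show that their optimal root-mean-square rate is $k^{-3/2}\sqrt{\min\{k,\ln n\}}$.

Our proof borrows the sampling of constraints from the Maurey-type arguments in [1], and potentials defined by walks with a step budget from Karp [9]. It then bounds a random sum of matchings in operator norm. That idea comes from lower bounds for two-query locally decodable codes [11], in the matrix form used in [4]. Our extremal networks are built from the hypercube matchings that decode the Hadamard code [10].

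*Contributions.* Let $L$ bound the marginal cost of an empty trip, and let $\rho$ be the concavity constant of the profits. We prove that a state which no $k\ge2$ companies can improve loses at most

$$C\,\frac{L^2}{\rho}\min\Big\{\frac1k,\ \frac{D^2}{k^2},\ \frac{D^2\ln n}{k^3}\Big\}$$

per company and station, where $C$ is absolute. For $D\ge4$, and with enough companies and stations, we construct networks that attain this order in three cases: $k\ge D\ln n$, $k\le D$, and all $k$ when $D$ is fixed. In the remaining window our bounds differ by a factor $O(\min\{D,\sqrt{\ln n}\})$, which we do not remove. We also replace the size $n+1$ by the exact threshold for each graph. Finally, we carry the guarantees over to time-varying demand.

## II. Problem formulation

We recall the model of [17] and then define stability against coalitions.

**Table I: Basic notations**

| Symbol | Meaning |
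|---|---|
| $n$, $N$ | numbers of stations and players |
| $P$ | matrix of destination fractions |
| $c_u$, $Q_u$ | arrival rate and queue length at station $u$ |
| $\beta^i_u$ | delivery rate of player $i$ at station $u$ |
| $\alpha^i_e$ | rate of empty transfers of player $i$ on arc $e$ |
| $\nabla x(u,v)$ | $x_v-x_u$ |
| $\operatorname{osc}x$ | $\max_u x_u-\min_u x_u$ |

### A. Model

*1) The user queueing network.* The $n\ge2$ stations form a connected simple graph $\mathcal G$ of diameter at most $D$. Each edge gives two opposite arcs. Let $\operatorname{circ}(\mathcal G)$ be the length of a longest cycle, with $\operatorname{circ}(\mathcal G)=2$ for a tree. A fraction $P_{uv}$ of the users at $u$ travel to the neighbor $v$, so $P$ is row-stochastic.

The queues start at positive values and obey $\dot Q_u=c_u-\sum_i\beta^i_u$. To steer $Q_u$ to a target $\bar Q_u>0$, the controller of [17, Section III-A] requests the total delivery rate

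$$\zeta_u=c_u+\chi(Q_u-\bar Q_u).$$

Here $\chi$ is a strictly increasing shifted logistic function with $\chi(0)=0$.

*2) The vehicle queueing network.* Each player $i\in V=\{1,\dots,N\}$ chooses $z^i=(\beta^i,\alpha^i)$ with $\beta^i_u\in[b_-,b_+]$ and $\alpha^i_e\in[0,\bar\alpha]$. The lower bound on transfers in [17] is the same on opposite arcs, so we have subtracted it. Let $(A\alpha)_u$ be the inflow of $\alpha$ at $u$ minus its outflow. The vehicle stocks of player $i$ stay constant exactly when

$$A\alpha^i=(I-P^T)\beta^i.\tag{1}$$

A *state* is a profile $z=(z^i)_{i\in V}$ that satisfies the bounds and (1). Its *demand* is $\sum_i\beta^i$.

*3) The player network.* The net cost of player $i$ is

$$J_i(z^i)=\sum_e C_{ie}(\alpha^i_e)-\sum_u B_{iu}(\beta^i_u).$$

All functions are continuously differentiable. Each $C_{ie}$ is strongly convex, and each $B_{iu}$ is strongly concave with constant $\rho$. We call the system *uniform* if these functions do not depend on $e$ or $u$, as in [17]. Our upper bounds do not require uniformity, and the lower bounds of Theorem 4.2 hold for uniform systems.

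**Definition 2.1.** The *gain* $g_T(z)$ of a coalition $T\subseteq V$ is the largest decrease of $\sum_{i\in T}J_i$ that its members can achieve while respecting the bounds and (1) and keeping $\sum_{i\in T}\beta^i$ fixed. A state is *$k$-stable* if $g_T(z)=0$ whenever $|T|\le k$. Its *loss* is $\mathcal L(z)=g_V(z)/(Nn)$.

The 1-stable states with demand $\zeta$ are the Nash equilibria of the CVX game of [17].

### B. Our objective

We seek the largest possible loss of a $k$-stable state, and the least $k$ that forces zero loss. We also want an algorithm that approaches these guarantees in real time.

### C. Assumptions

The following assumptions hold throughout.

**Assumption 2.1.** The matrix $P$ is irreducible, $0\le C'_{ie}\le L$, and $\bar\alpha>nb_+$.

**Assumption 2.2.** We have $0<2Nb_-\le c_{\min}\le c_u(t)\le c_{\max}<Nb_+$ and $|\dot c_u(t)|\le\delta$.

**Assumption 2.3.** For all players $i,j$ and stations $u$,

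$$B'_{iu}(b_-)>B'_{ju}(c_{\min}/N)+2L,\qquad B'_{iu}(b_+)<B'_{ju}(c_{\max}/N)-2L.$$

Under Assumption 2.1, any deliveries can be balanced by returning each vehicle to its origin. Assumption 2.2 is taken from [17], and it keeps $\zeta_u$ in $(Nb_-,Nb_+)$. Assumption 2.3 says that marginal profits are extreme near the delivery limits. Remark 4.2 shows that some such condition is necessary. We call a demand *admissible* if it lies in $[c_{\min},c_{\max}]^n$.

## III. Preliminaries

We first express stability through prices. We then prove the Helly theorem behind the upper bounds, and a lemma that turns circulations into examples.

### A. Supporting prices

Fix a state and let $q^i=(B'_{iu}(\beta^i_u))_u$. Define

$$\Pi_i=\{\pi\in\mathbb R^n:\ \nabla\pi(e)\le C'_{ie}(\alpha^i_e)\text{ for all arcs }e,\text{ with equality if }\alpha^i_e>0\}.$$

One may read $\pi_u$ as the value of a vehicle at $u$. Every $\pi\in\Pi_i$ satisfies $|\nabla\pi|\le L$ on arcs, and hence $\|(I-P)\pi\|_\infty\le L$.

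Let $\mathcal K_i$ be the set of prices $p=q^i-(I-P)\pi+\mu$ with $\pi\in\Pi_i$. Here $\mu_u\ge0$ if $\beta^i_u=b_-$, $\mu_u\le0$ if $\beta^i_u=b_+$, and $\mu_u=0$ otherwise.

**Lemma 3.1.** The following hold.

(a) $g_T(z)=0$ if and only if $\bigcap_{i\in T}\mathcal K_i\ne\emptyset$.

(b) If $p^i\in\mathcal K_i$ for all $i$ and $p\in\mathbb R^n$, then $g_V(z)\le\frac1{2\rho}\sum_i\|p^i-p\|^2$.

(c) In a 2-stable state with admissible demand, all deliveries lie in $(b_-,b_+)$.

*Proof.* An optimal transfer flow contains no directed cycle. Its entries are therefore at most $\frac12\|A\alpha^i\|_1\le nb_+<\bar\alpha$. So (a) is the Karush–Kuhn–Tucker condition for the linearly constrained convex program of $T$.

For (b), let $\hat z$ be a state with the same demand. Put $\Delta^i=\hat\beta^i-\beta^i$, and let $\pi\in\Pi_i$ correspond to $p^i$. Convexity and (1) give

$$\sum_e\big(C_{ie}(\hat\alpha^i_e)-C_{ie}(\alpha^i_e)\big)\ge\langle\pi,A(\hat\alpha^i-\alpha^i)\rangle=\langle(I-P)\pi,\Delta^i\rangle.\tag{2}$$

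Hence $J_i(z^i)-J_i(\hat z^i)\le\langle p^i,\Delta^i\rangle-\frac\rho2\|\Delta^i\|^2$. Sum over $i$, subtract $\langle p,\sum_i\Delta^i\rangle=0$, and maximize over each $\Delta^i$.

For (c), suppose $\beta^i_u=b_-$. Some player $j$ has $\beta^j_u\ge c_{\min}/N>b_-$. A price $p\in\mathcal K_i\cap\mathcal K_j$ satisfies

$$B'_{iu}(b_-)-L\le p_u\le B'_{ju}(c_{\min}/N)+L,$$

which contradicts Assumption 2.3. The upper limit is symmetric. ∎

### B. A Helly theorem for difference constraints

A *difference polyhedron* is a subset of $\mathbb R^n$ defined by finitely many inequalities $x_v-x_u\ge\ell_{uv}$. For a positive probability vector $m$, write $\|x\|_m^2=\sum_um_ux_u^2$.

**Proposition 3.1.** Let $k\ge2$ and $r=\lfloor k/2\rfloor$. Let $X_1,\dots,X_N$ be difference polyhedra, any $k$ or fewer of which have a common point. Suppose that $\operatorname{osc}(x-x')\le R$ whenever $x$ and $x'$ lie in the same $X_i$. Then for every $m$ there are points $y^i\in X_i$, with mean $\bar y$, such that

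$$\frac1N\sum_i\|y^i-\bar y\|_m^2\le R^2\min\Big\{\frac1{r^2},\ \frac{84^2\ln(2n)}{r^3}\Big\}.$$

*Proof.* Choose the $y^i$ to minimize the left side, and call the minimum $\sigma^2$. It is attained, because subtracting from each $y^i$ its $m$-average does not increase the objective, and the centered points of $X_i$ form a compact set. Each $y^i$ is then the point of $X_i$ nearest to $\bar y$. We may assume $\sigma>0$ and, after a common translation, $\bar y=0$.

Let $x\in X_i$. Since $X_i$ meets $X_j$, we have $\operatorname{osc}(x-y^j)\le2R$ for every $j$. Averaging over $j$ gives

$$\operatorname{osc}x\le2R.\tag{3}$$

The rest of the proof consists of four claims.

**Claim 1:** There is a finite family of *links* $e=(i,u,v)$, each with a color $i$, a flow $f_e>0$ from $u$ to $v$, and a weight $w_e=|y^i_u|+|y^i_v|$, such that:

- (L1) $\nabla x(e)\ge w_e$ for every $x\in X_i$;
- (L2) the links of color $i$ incident to $u$ carry total flow $m_u|y^i_u|$;
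- (L3) all the links together form a circulation.

*Proof.* The point $y^i$ minimizes $\frac12\|x\|_m^2$ over $X_i$. Its multipliers form a nonnegative flow on the tight constraints, with net inflow $m_uy^i_u$ at each $u$. Decompose this flow into cycles and into paths from $\{u:y^i_u<0\}$ to $\{v:y^i_v>0\}$. Discard the cycles, and merge the paths from $u$ to $v$ into one link.

Summing the tight constraints along a path gives $x_v-x_u\ge y^i_v-y^i_u$ on $X_i$, which is (L1). Property (L2) holds by construction, and (L3) follows from $\sum_iy^i=0$. ∎

By (L2) and the Cauchy–Schwarz inequality,

$$\sum_ef_ew_e=N\sigma^2,\qquad \sum_ef_e\le N\sigma/2.\tag{4}$$

Put $\eta=2R/r$.

**Claim 2:** For every set $T$ of at most $r$ colors there is $\psi_T\in\mathbb R^n$ such that $\nabla\psi_T(e)\ge w_e$ on links with color in $T$, and $\nabla\psi_T(e)\ge w_e-\eta$ on all links.

*Proof.* For $0\le j\le r$, consider the directed walks of links that end at $v$ and use at most $j$ links with color outside $T$. The empty walk is allowed. Let $W_j(v)$ be the supremum of their total weights. Each such walk has at most $k$ colors, and the corresponding polyhedra have a common point. So (L1) and (3) give $0\le W_j\le2R$.

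Appending a link $e$ from $u$ to $v$ shows that $W_j(v)\ge W_{j-1}(u)+w_e$ for $j\ge1$. If its color is in $T$, then $W_j(v)\ge W_j(u)+w_e$. Set $\psi_T=\frac1r\sum_{j=1}^rW_j$ and use $(W_r-W_0)/r\le\eta$. ∎

By (L3), we have $\sum_ef_e\nabla\psi_T(e)=0$. Claim 2 and (4) then give $N\sigma^2\le\eta N\sigma/2$. Thus $\sigma\le R/r$, which is the first bound.

For the second bound, draw $r$ colors independently and uniformly. Let $T$ be the set of colors drawn, and let $\xi_i$ be the number of draws of $i$ minus $r/N$. Define

$$\Phi_e=\min\{\nabla\psi_T(e),\eta\}\in[-\eta,\eta],\qquad Z=\sum_{e=(i,u,v)}\xi_if_e\Phi_e.$$

**Claim 3:** $\mathbb EZ\ge r\sigma^2/2$.

*Proof.* A link of a drawn color has $\Phi_e\ge\min\{w_e,\eta\}$. Also, (L3) and Claim 2 give

$$-\sum_ef_e\Phi_e=\sum_ef_e(\nabla\psi_T(e)-\eta)_+\ge\sum_ef_e(w_e-2\eta)_+.$$

Therefore

$$\mathbb EZ\ge\frac rN\sum_ef_e\big[\min\{w_e,\eta\}+(w_e-2\eta)_+\big].$$

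The bracket is at least $w_e/2$, and (4) completes the proof. ∎

**Claim 4:** $\mathbb EZ\le21\eta\sigma\sqrt{r\ln(2n)}$.

*Proof.* Put $\lambda=\sigma\sqrt{r/\ln(2n)}$, and call a link *light* if $w_e\le\lambda$. By (4), the other links carry total flow at most $N\sigma^2/\lambda$. Since $\mathbb E|\xi_i|\le2r/N$, they contribute at most $2\eta\sigma\sqrt{r\ln(2n)}$ to $\mathbb EZ$.

For the light links, define

$$\theta_u=\sigma m_u+\frac1{N\sigma}\sum_{e\text{ incident to }u}f_ew_e,\qquad\text{so that}\qquad\sum_u\theta_u=3\sigma.$$

Let $H_i$ be the matrix whose $(u,v)$ entry is $f_e/\sqrt{\theta_u\theta_v}$ if $e=(i,u,v)$ is a light link, and zero otherwise. The Cauchy–Schwarz inequality and (L2) give

$$\|H_ix\|^2\le\sum_{e=(i,u,v)\text{ light}}\frac{m_u|y^i_u|}{\theta_u}\,\frac{f_ex_v^2}{\theta_v}\le\sum_{e=(i,u,v)\text{ light}}\frac{f_ew_e}{\sigma\theta_v}\,x_v^2.\tag{5}$$

Averaging over $i$ yields $\frac1N\sum_iH_i^TH_i\preceq I$. By symmetry, $\frac1N\sum_iH_iH_i^T\preceq I$.

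If a light link of color $i$ ends at $v$, then $|y^i_v|\le\lambda$. The links of that color at $v$ thus carry flow at most $\lambda\theta_v/\sigma$. So (5) also gives $\|H_i\|\le\lambda/\sigma$.

The matrix $Y=\sum_i\xi_iH_i$ is a sum of $r$ independent centered matrices. Each has norm at most $2\lambda/\sigma$, and the variance parameter of the sum is at most $r$. Lemma 7.1 gives

$$\mathbb E\|Y\|\le(\sqrt2+\tfrac23)\sqrt{r\ln(2n)}.$$

It remains to write $\Phi$ as an inner product. With $\psi=\psi_T$, define vectors in $\mathbb R\oplus L^2(\mathbb R)$ by

$$a_u=(\sqrt\eta,\ \mathbf 1_{[\psi_u-\eta,\psi_u+\eta]}),\qquad a'_v=(\sqrt\eta,\ -\mathbf 1_{[\psi_v,\psi_v+2\eta]}).$$

Both have squared norm $3\eta$. On a link we have $\nabla\psi(e)\ge-\eta$, so the two intervals overlap in length $(\eta-\nabla\psi(e))_+$. Hence $\langle a_u,a'_v\rangle=\Phi_e$, and the light part of $Z$ equals

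$$\sum_{u,v}Y_{uv}\big\langle\sqrt{\theta_u}\,a_u,\sqrt{\theta_v}\,a'_v\big\rangle\le\|Y\|\cdot3\eta\cdot3\sigma.$$

The claim follows because $9(\sqrt2+\frac23)+2<21$. ∎

Claims 3 and 4 give $\sigma\le42\eta\sqrt{\ln(2n)/r}$, which is the second bound. ∎

### C. From circulations to markets

**Lemma 3.2.** Let $n\ge3$ and $M\le N$. Let $P$ be a destination matrix on $\mathcal G$ with a unique stationary distribution. Let $f^1,\dots,f^M$ be nonzero nonnegative arc flows, with supports $F_j$, that satisfy the following conditions.

- (R1) No station is both a tail and a head of $F_j$. Every arc from a tail of $F_j$ to a head of $F_j$ belongs to $F_j$.
- (R2) There is $\gamma>0$ such that, for any $k$ or fewer indices $j$, some $\psi$ has $\nabla\psi=\gamma$ on their sets $F_j$ and $|\nabla\psi|\le1$ on all arcs.
- (R3) There are vectors $b^j$ with $(I-P^T)b^j=Af^j$ and $\sum_jb^j=0$.

Put $F=\sum_j\|f^j\|_1$ and $S=\sum_j\|b^j\|^2$. For any $L,\rho>0$, some uniform system on $\mathcal G$ satisfies Assumptions 2.1–2.3 and has a $k$-stable state $z$, with admissible demand, such that

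$$\mathcal L(z)\ge\frac{L^2}{\rho}\cdot\frac{\gamma^2F^2}{96\,MnS}.$$

*Proof.* We first perturb $P$ so that its stationary distribution $\nu$ has distinct positive entries. Mix in a small amount of the simple random walk, which makes $P$ irreducible. Then add small generic symmetric edge weights to $\nu_uP_{uv}$ and normalize the rows. The new stationary vector is proportional to $\nu_u$ plus the weights added at $u$. Its entries are distinct, since no two stations have the same incident edges.

The equation in (R3), together with the sum of the entries of $b^j$, determines $b^j$ continuously in $P$. So (R3) persists, and $S$ changes arbitrarily little.

*The state.* Put $\omega=\gamma L/4\le L/4$, $\theta=\omega F/(\rho S)$ and $a_0=\theta\max_{j,e}f^j_e$. Give each color $j$ to $\lfloor N/M\rfloor$ players. A player $i$ of color $j$ takes

$$\alpha^i=a_0\mathbf 1_{F_j},\qquad\beta^i=\Lambda\nu+x^j.$$

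Here $x^j$ is a fixed solution of $(I-P^T)x^j=A\alpha^i$, and $\Lambda$ is large. Let $h^i$ equal $L/4-\omega/2$ on the heads of $F_j$, the negative of this number on the tails, and zero elsewhere. Each remaining player takes $\alpha^i=0$, $\beta^i=\Lambda\nu$ and $h^i=0$.

Let $\hat z$ be obtained by subtracting $\theta(b^j,f^j)$ from the decision of each player of color $j$. By (R3), it satisfies (1) and has the same demand as $z$.

*The functions.* In both profiles, all deliveries at $u$ lie in an interval $I_u$ centered at $\Lambda\nu_u$, whose length does not depend on $\Lambda$. For large $\Lambda$ these intervals are disjoint and positive. Define

$$B_i'(s)=((I-P)h^i)_u-2\rho\Lambda\nu_u-\rho(s-\beta^i_u),\qquad s\in I_u.$$

Between consecutive intervals, the required average slope tends to $-2\rho$ as $\Lambda\to\infty$. So $B_i'$ extends smoothly with slope at most $-\rho$.

Let the arrival rates be the demand of $z$, and let $c_{\min}$ and $c_{\max}$ be its extreme entries. Take $b_-$ small and $b_+$ large, and make $B_i'$ steep beyond the outermost intervals. Then Assumptions 2.2 and 2.3 hold.

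Finally, take $\bar\alpha>\max\{nb_+,a_0\}$ and $C_i'(s)=L/2+\rho'(s-a_0)$. For small $\rho'>0$, Assumption 2.1 holds and $C_i'(0)\ge L/2-\omega/2$.

*Stability.* Given at most $k$ players, take $\psi$ from (R2) for their colors and put $\pi^i=\frac L4\psi+h^i$. On the arcs used by $i$, we have $\nabla\pi^i=L/2=C_i'(a_0)$. On all other arcs, (R1) gives $\nabla\pi^i\le L/2-\omega/2$. Thus $\pi^i\in\Pi_i$. The price

$$q^i-(I-P)\pi^i=-2\rho\Lambda\nu-\tfrac L4(I-P)\psi$$

does not depend on $i$. By Lemma 3.1(a), $z$ is $k$-stable.

*Loss.* For a player of color $j$,

$$\langle(I-P)h^i,b^j\rangle=\langle h^i,Af^j\rangle=(L/2-\omega)\|f^j\|_1.$$

It follows that

$$J_i(z^i)-J_i(\hat z^i)=\theta\omega\|f^j\|_1-\tfrac12\rho\theta^2\|b^j\|^2+2\rho\Lambda\theta\langle\nu,b^j\rangle-\tfrac12\rho'\theta^2\|f^j\|^2.$$

Summed over the colors, this equals $\omega^2F^2/(2\rho S)-O(\rho')$. If the perturbation and $\rho'$ are small, the sum is at least $\omega^2F^2/(3\rho S)$ with the original $S$. The bound follows from $\lfloor N/M\rfloor\ge N/(2M)$. ∎

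## IV. The efficiency of $k$-stable states

We now state the main results.

**Theorem 4.1.** Let $k\ge2$, and let $z$ be a $k$-stable state with admissible demand. If $k\ge\operatorname{circ}(\mathcal G)$, then $\mathcal L(z)=0$. In all cases, with an absolute constant $C$,

$$\mathcal L(z)\le C\,\frac{L^2}\rho\min\Big\{\frac1k,\ \frac{D^2}{k^2},\ \frac{D^2\ln n}{k^3}\Big\}.\tag{6}$$

**Theorem 4.2.** Fix $L,\rho>0$. The systems below are uniform and satisfy Assumptions 2.1–2.3, and the states have admissible demand.

(a) Let $k\ge2$, $D\ge4$, $N\ge3k$ and $n\ge144k^2$ be integers. Some system with these parameters has a $k$-stable state such that, with an absolute constant $c>0$,

$$\mathcal L(z)\ge c\,\frac{L^2}\rho\min\Big\{\frac1k,\ \frac{D}{k^2},\ \frac{D^2\ln n}{k^3}\Big\}.\tag{7}$$

(b) If $\mathcal G$ has a cycle of length $\ell\le N$, then some system on $\mathcal G$ has an $(\ell-1)$-stable state with positive loss.

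**Remark 4.1.** In the range of Theorem 4.2(a), the worst loss over all systems has the following order, in units of $L^2/\rho$.

| Regime | Worst loss |
|---|---|
| $k\le D$ | $1/k$ |
| $k\ge D\ln n$ | $D^2\ln n/k^3$ |
| $D$ fixed, any $k$ | $\min\{k,\ln n\}/k^3$ |

The last line and the proof below show that Proposition 3.1 is optimal up to a constant in this range. For $D<k<D\ln n$, the ratio of (6) to (7) is $O(\min\{D,\sqrt{\ln n}\})$. •

*Proof of Theorem 4.1.* By Lemma 3.1(c), $\mathcal K_i=q^i-(I-P)\Pi_i$. Since $\mathcal K_i$ meets $\mathcal K_1$, we can write $q^i=q^1+(I-P)h^i$ for some $h^i$. Then

$$\mathcal K_i=q^1-(I-P)X_i,\qquad X_i=\Pi_i-h^i.$$

Each $X_i$ is defined by one inequality $\nabla x(e)\ge\ell_i(e)$ for each arc of $\mathcal G$. The kernel of $I-P$ consists of the constants, and adding a constant preserves $X_i$. So a subfamily of the $X_i$ has a common point exactly when the corresponding $\mathcal K_i$ do.

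**Claim 1:** If $k\ge\operatorname{circ}(\mathcal G)$, then $\mathcal L(z)=0$.

*Proof.* Otherwise the system $\nabla x(e)\ge\max_i\ell_i(e)$ is infeasible. By the feasibility criterion for difference constraints [3], its right-hand sides have positive sum around some simple directed cycle. That cycle has at most $\operatorname{circ}(\mathcal G)$ arcs. Choosing a maximizing player for each arc gives at most $k$ sets $X_i$ with no common point, a contradiction. ∎

**Claim 2:** The last two bounds in (6) hold.

*Proof.* Two points of $X_i$ have gradients that differ by at most $2L$ on each arc. So Proposition 3.1 applies with $R=2LD$. Take $m_v=(1+\sum_uP_{uv})/(2n)$. Jensen's inequality gives

$$\|(I-P)y\|^2\le2\|y\|^2+2\sum_{u,v}P_{uv}y_v^2=4n\|y\|_m^2.$$

Apply Lemma 3.1(b) with $p^i=q^1-(I-P)y^i$ and $p=q^1-(I-P)\bar y$. This yields

$$\mathcal L(z)\le\frac{8L^2D^2}{\rho}\min\Big\{\frac1{r^2},\frac{84^2\ln(2n)}{r^3}\Big\},$$

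and $r\ge k/3$. ∎

**Claim 3:** $\mathcal L(z)\le9L^2/(2\rho k)$.

*Proof.* This is a mean-square form of the theorem of [1]. Each $\mathcal K_i$ is compact and convex, lies within $L$ of $q^i$ in the maximum norm, and meets $\mathcal K_1$. It therefore lies within $3L$ of $q^1$.

Choose $p^i\in\mathcal K_i$, with mean $\bar p$, to minimize $\sigma^2=\frac1N\sum_i\|p^i-\bar p\|^2$. Then $\langle p-\bar p,p^i-\bar p\rangle\ge\|p^i-\bar p\|^2$ for all $p\in\mathcal K_i$. Draw $k$ players independently and uniformly. Let $p$ be a common price for them, and let $Y$ be the sum of their vectors $p^i-\bar p$. Since $\mathbb EY=0$,

$$k\sigma^2\le\mathbb E\langle p-\bar p,Y\rangle=\mathbb E\langle p-q^1,Y\rangle\le3L\sqrt{nk}\,\sigma.$$

Now apply Lemma 3.1(b). ∎

The three claims prove Theorem 4.1. ∎

*Proof of Theorem 4.2.* For (b), orient the cycle and let $f^j$ be the unit flow on its $j$-th arc. Condition (R1) is immediate. Any $\ell-1$ of these arcs form a path. Let $\psi$ increase from zero in steps of $1/\ell$ along this path and vanish off the cycle. This gives (R2). For any irreducible $P$, the zero-sum solutions $b^j$ give (R3). Lemma 3.2 now applies.

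For (a), we build a ring of hypercubes. Put

$$l=\min\{\lfloor D/2\rfloor-1,\,k\},\qquad d=\max\Big\{1,\Big\lfloor\min\Big\{\frac k{2l},\frac{\log_2n}2\Big\}\Big\rfloor\Big\},$$

and let $s=2\lceil k/d\rceil$ and $M=sd$. These choices satisfy

$$s\ge4,\quad M\le3k,\quad 2^d\le\sqrt n,\quad l\ge\tfrac15\min\{D,k\},\quad\tfrac14\min\{k/l,\ln n\}\le d\le k/l.\tag{8}$$

*The circulation.* Take *classes* $(t,U)$ with $t\in\mathbb Z_s$ and $U\subseteq[d]$, and identify $(t,[d])$ with $(t+1,\emptyset)$. The $M$ colors are the pairs $(t,j)$ with $j\in[d]$. For each $U\not\ni j$, color $(t,j)$ sends the flow

$$\frac1{\binom d{|U|}(d-|U|)}$$

from $(t,U)$ to $(t,U\cup\{j\})$. This is the probability that a uniformly random maximal chain uses that step. So the colors sum to a circulation, and each has total flow one.

For a class $X$, let $\varsigma_X^2$ be the sum over colors of the squared net inflow at $X$. If $|U|=a$ with $0<a<d$, then

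$$\varsigma_X=\binom da^{-1}\sqrt{\frac1a+\frac1{d-a}}.$$

The identified classes have $\varsigma_X=\sqrt{2/d}$. Hence

$$\Sigma:=\sum_X\varsigma_X\le2s\sum_{a=1}^da^{-1/2}\le4s\sqrt d.$$

*The graph.* It has three parts.

1. Replace each class $X$ by $\lceil n\varsigma_X/(4\Sigma)\rceil$ stations. Join classes that are adjacent in a cube by complete bipartite graphs, and spread the flows evenly. Call the resulting flows $f^{t,j}$.
2. For each $t$, add a set $\mathcal H_t$ of $\lceil n/(4s)\rceil$ hubs. Join each of them to all stations of cube $t$ and to all of $\mathcal H_{t+1}$.
3. Add a center. For each $t$, attach to it a path with $l-1$ edges, and join the far end of that path to all of $\mathcal H_t$.

This uses at most $n/2+s2^d+sl\le n/2+3k\sqrt n+3k^2\le n$ stations. Attach the remaining stations to the center as leaves. Every station is within $l+1$ of the center, so the diameter is at most $D$.

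*The destinations.* Users in a class $(t,U)$ with $U\ne[d]$ travel to a uniformly chosen hub of $\mathcal H_t$. Users in $\mathcal H_t$ travel uniformly to $\mathcal H_{t+1}$. All other users move one step toward the nearest hub. The hubs form the only closed communicating class, so the stationary distribution is unique.

**Claim 1:** (R1) and (R2) hold with $\gamma=l/(2k)$.

*Proof.* The tails of color $(t,j)$ are the stations of cube $t$ with $j\notin U$, and its heads are those with $j\in U$. Since $s\ge4$, the only edges between these two sets are those of direction $j$. This proves (R1).

A set of at most $k$ colors contains all colors of at most $k/d\le s/2$ cubes. Choose $s/2$ other cubes, and one missing color in each. Let a height function increase by $1$ along every flow-carrying arc, except that it changes by $1-2d$ along the chosen colors. This is consistent within each cube. It is also consistent around the ring, because half of the cubes contribute $d$ and half contribute $-d$.

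Give $(0,\emptyset)$ height zero. Then every class $(t,\emptyset)$ has height at most $M/2$ in absolute value. Give $\mathcal H_t$ the height of $(t,\emptyset)$. Give the center and the leaves height zero, and interpolate linearly between the center and each $\mathcal H_t$.

Across any edge, the height changes by at most $\max\{2d,M/(2l)\}\le2k/l$. Multiplying the height by $\gamma$ gives (R2). ∎

**Claim 2:** (R3) holds with $S\le68M^2/(dn)$.

*Proof.* Let $\upsilon_t$ be the uniform probability vector on $\mathcal H_t$, and let $\bar\upsilon$ be the mean of these vectors. The vector $Af^{t,j}$ has mass $1/d$ on the class $(t+1,\emptyset)$ and mass $-1/d$ on the rest of cube $t$. So $P^TAf^{t,j}=(\upsilon_{t+1}-\upsilon_t)/d$. Since $P^T\upsilon_t=\upsilon_{t+1}$, the vectors

$$b^{t,j}=Af^{t,j}-(\upsilon_t-\bar\upsilon)/d$$

satisfy (R3). The two terms have disjoint supports, and therefore

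$$S\le\sum_X\varsigma_X^2\,\frac{4\Sigma}{n\varsigma_X}+M\,\frac{4s}{d^2n}\le\frac{64s^2d+4s^2}n\le\frac{68M^2}{dn}.$$

This proves the claim. ∎

We have $F=M$, so Lemma 3.2 gives

$$\mathcal L(z)\ge\frac{L^2}\rho\cdot\frac{\gamma^2d}{6528\,M}\ge\frac{L^2}{\rho}\cdot\frac{l^2d}{10^5k^3}.$$

The last two estimates in (8) turn this into (7). ∎

**Remark 4.2.** Without Assumption 2.3, the loss can have order $1/k$ even when $D=1$. Take the complete graph on $n=2k$ stations, with uniform destinations and $2n$ players. Let the profits be quadratic and station-dependent, with $B''_{iu}=-\rho$.

For each station $u$, one player is at its lower limit everywhere except at $u$. It rebalances optimally and has $C'\le L/24$. Choose its linear profit terms so that its price set contains every $p$ with $p_u=L/4$ and $p\ge-L/4$. The other $n$ players have interior deliveries that are equal at all stations, no transfers, $q^i=0$ and $C'(0)=L/2$. Their price sets contain every zero-sum $p\in[-L/4,L/4]^n$.

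Any $k$ players share a zero-sum price in $\{\pm L/4\}^n$, so the state is $k$-stable. Now move $\theta=L/(12\rho)$ deliveries at each station $u$ to the player of $u$, taking them evenly from the last $n$ players. For wide enough limits this is feasible, and it gains at least $n(L\theta/6-\rho\theta^2)$. Hence $\mathcal L\ge L^2/(576\rho k)$. •

**Remark 4.3.** Definition 2.1 allows side payments, but coalitions of size $\operatorname{circ}(\mathcal G)$ suffice without them. Suppose that deliveries are interior and that $s_i=\langle\nu,q^i\rangle>0$ for all $i$, where $\nu$ is the stationary distribution. The bundle of rides $\nu$ needs no rebalancing, so it can serve as money.

Indeed, suppose a coalition has a feasible direction that lowers $\sum J_i/s_i$. Adding multiples of $\nu$ with zero sum equalizes the derivatives of the terms $J_i/s_i$, and a small step then benefits every member. So if no $k$ or fewer players can all benefit, the state is $k$-stable for the costs $J_i/s_i$. When $k\ge\operatorname{circ}(\mathcal G)$, Claim 1 of Theorem 4.1 shows that it minimizes their sum for its demand. It is therefore Pareto optimal. •

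## V. Real-time coordination without an operator

We now let the demand vary with time.

### A. Algorithm statement

Each station announces its request $\zeta_u(t)$. Coalitions meet at the times $t_j=j\tau$, where $\tau>0$ and $2\le k\le N$.

**Algorithm 1: Coordination by coalitions of size $k$**

*Initialization:* any division of $\zeta(0)$ within the delivery limits.

1. At time $t_j$, a coalition of $k$ players is drawn uniformly and independently of the past. It minimizes its joint cost at its current joint delivery.
2. For $t\in[t_j,t_{j+1})$, each player sets
$$\beta^i_u(t)=\beta^i_u(t_j)+\frac{b-\beta^i_u(t_j)}{Nb-\zeta_u(t_j)}\big(\zeta_u(t)-\zeta_u(t_j)\big),$$
where $b=b_+$ if $\zeta_u(t)\ge\zeta_u(t_j)$, and $b=b_-$ otherwise.
3. At all times, each player uses its cheapest transfers that satisfy (1).

### B. Performance of the closed loop

Let $\Gamma_k=0$ if $k\ge\operatorname{circ}(\mathcal G)$, and otherwise let $\Gamma_k$ be the right side of (6).

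**Theorem 5.1.** Under Algorithm 1, $z(t)$ is a Nash equilibrium at all times, the vehicle stocks are constant, and $Q(t)\to\bar Q$. For every $\varepsilon>0$ there is $K_\varepsilon$, depending on $k$ and the static data but not on $\delta$ or $\tau$, such that

$$\limsup_{t\to\infty}\mathbb E\mathcal L(z(t))\le\Gamma_k+\varepsilon+K_\varepsilon\delta\tau.$$

*Proof.* Step 2 respects the limits and gives $\sum_i\beta^i=\zeta$. With Step 3, the state is therefore 1-stable. Moreover $\dot Q_u=-\chi(Q_u-\bar Q_u)$. So $Q\to\bar Q$, $\zeta-c\to0$ and $\limsup|\dot\zeta_u|\le\delta$. These trajectories do not depend on the draws.

Identify 1-stable states with their deliveries $\beta\in[b_-,b_+]^{Nn}$. By (2), the optimal transfer cost has a subgradient of maximum norm at most $L$ at every point. So each player's cost is Lipschitz in $\beta^i$. Any feasible change in the joint delivery of a coalition can be shared as in Step 2, with the same total $\ell_1$ size. Hence every $g_T$ is Lipschitz in $\beta$.

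Let $\bar g$ be the mean of $g_T/(Nn)$ over $|T|=k$. Let $\Delta$ be the distance of the demand from $[c_{\min},c_{\max}]^n$. By Theorem 4.1, $\bar g+\Delta$ is positive on the compact set $\{\mathcal L\ge\Gamma_k+\varepsilon\}$. So there is $\gamma\in(0,1]$ such that, everywhere,

$$\bar g+\Delta\ge\gamma(\mathcal L-\Gamma_k-\varepsilon).$$

A meeting lowers $\mathcal L$ by $\bar g$ in expectation. Between meetings, $\mathcal L$ rises by at most $K\delta\tau+o(1)$, where $K$ depends only on the static data. The expected loss $e_j$ just before $t_j$ thus satisfies

$$e_{j+1}\le(1-\gamma)e_j+\gamma(\Gamma_k+\varepsilon)+K\delta\tau+o(1).$$

The result follows with $K_\varepsilon=K(1+1/\gamma)$. ∎

**Remark 5.1.** Start from a state of Theorem 4.2, with constant arrivals equal to its demand and $Q(0)=\bar Q$. No protocol that proceeds by profitable trades among at most $k$ players ever leaves that state. The lower bounds therefore apply to all such protocols. •

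## VI. Conclusions

We have measured the cost of replacing the operator of a competitive MoD system by trades among $k$ companies. The longest cycle of the network determines when this cost is guaranteed to vanish. Below that threshold, the worst loss in large markets has order $1/k$ while $k$ is at most the diameter $D$, and order $D^2\ln n/k^3$ once $k\ge D\ln n$. The exact dependence on $D$ between these two regimes remains open.

## VII. Appendix

### An instrumental result

We use the expectation form of the matrix Bernstein inequality.

**Lemma 7.1** ([16, Theorem 1.6.2]). Let $S_1,\dots,S_r$ be independent random real $n\times n$ matrices with $\mathbb ES_j=0$ and $\|S_j\|\le b$. Let $\mathsf v$ be the larger of $\|\sum_j\mathbb ES_jS_j^T\|$ and $\|\sum_j\mathbb ES_j^TS_j\|$. Then

$$\mathbb E\Big\|\sum_jS_j\Big\|\le\sqrt{2\mathsf v\ln(2n)}+\tfrac13b\ln(2n).$$
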